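# Random additions and isolated rotations hide a program from efficient search, if learning with errors is hard

Claude

*Autonomous unpublished manuscript*

**Significance.** Proofs that short programs are hard to find usually rely on programs designed to be hard. We show that a random choice of operands can be enough. Our programs have three registers and consist of long runs of additions separated by single rotations or sign tests. Assuming that learning with errors, a standard lattice problem, is hard, every efficient method fails on almost every choice of operands. The method may read all the data and use any library of polynomial size. Programs in which nonlinear instructions are frequent throughout are not covered.

**Abstract.** We ask whether efficient inference can recover a typical program when its operations are known and only its wiring, the choice of registers, is unknown. We consider a fixed number $W\ge3$ of $n$-bit registers and a uniformly random wiring. A one-bit rotation is isolated if $Cn$ in-place additions precede it and $Cn$ follow it, for a constant $C$. Assuming learning with errors with a quasipolynomial modulus, we prove three results. First, one isolated rotation makes a reversible program of polynomial length impossible to learn efficiently from random examples. Second, $3Wn$ disjoint isolated rotations make its outputs on random inputs indistinguishable from noise. This applies to programs drawn instruction by instruction from nine fixed additions and rotations, with rotations at rate $1/n$. Third, one explicit loop of $O(n^2)$ additions and sign tests, with a single shift, prints a pseudorandom sequence of any polynomial length from a random initial state. Every efficient search therefore has negligible coverage on that loop. We do not prove security against chosen inputs for the reversible programs.

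---

When a short, fast program generates some data, Levin search finds one in time exponential in its length [2]. Silva [1] asked when this cost can be avoided, and distinguished search that reads only a score from structural inference, which reads the data. For the first, that paper proves a worst-case lower bound. For the second, it shows that one inference method misses most outputs of certain fixed program structures, called frames.

It also shows that, if one-way functions exist, every polynomial-time method fails on the outputs of a pseudorandom generator. Whether every such method must fail on a fixed frame is left open [1, Proposition 16 and the remark after it].

Writing a cipher into the frame would say little about program search. The question of interest is whether hardness arises when the operands are chosen at random. Gowers conjectured that it does for random reversible circuits on bits [3], and that conjecture remains open [4]. The obstacle is that a reduction must place a hard problem inside a program whose distribution it cannot choose.

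We overcome this obstacle for programs with long runs of additions. A long run, wired at random, computes an almost uniform matrix. The two runs around a rotation can therefore absorb a multiplication by a secret number and its cancellation. After this change of variables, the program leaks exactly one bit of a secret product. Under learning with errors (LWE) [5], that bit looks like a fresh coin, and enough coins randomize the whole state.

## 1. Frames, Wirings, and the Hidden Multiplier

The machine has $W\ge3$ registers with arithmetic modulo $2^n$. We write $\operatorname{msb}(y)$ for the top bit of a word $y$, and use five operations.

| Instruction | Effect |
|---|---|
| ADD$(i,j)$, $i\ne j$ | $r_i\leftarrow r_i+r_j$ |
| ROL$(j)$ | $r_j\leftarrow 2r_j+\operatorname{msb}(r_j)$, a left rotation |
| SIGN$(i,j)$, $i\ne j$ | $r_i\leftarrow r_i+\operatorname{msb}(r_j)$ |
| SHL$(i)$ | $r_i\leftarrow 2^{\lfloor n/2\rfloor}r_i$ |
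| OUT$(j)$ | print $\operatorname{msb}(r_j)$ |

A *frame* is a list of operation names. A *random wiring* chooses the registers of each instruction uniformly and independently. Each instruction carries $O(1)$ random bits, and none contains a random constant.

We call ROL and SIGN *probes*. Suppose that a probe reads the top bit of $r_j$ and does not name register $l$. Let $U_\sigma$ be the linear map $r_j\leftarrow r_j+\sigma r_l$. Direct substitution gives

$$
\begin{aligned}
U_{-2\sigma}\circ\mathrm{ROL}(j)\circ U_\sigma &:\quad r_j\leftarrow 2r_j+\operatorname{msb}(r_j+\sigma r_l),\\
U_{-\sigma}\circ\mathrm{SIGN}(i,j)\circ U_\sigma &:\quad r_i\leftarrow r_i+\operatorname{msb}(r_j+\sigma r_l),
\end{aligned}\tag{1}
$$

with all other registers unchanged.

If uniform matrices of determinant one stand on both sides of the probe, inserting these factors does not change the distribution of the computed function. We may therefore take $\sigma$ to be uniform and secret, even when the rest of the function is known. It appears only inside the top bit. This is a form of the hidden number problem [6], whose hardness follows from LWE [7, 8].

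## 2. Results

All results in this section assume LWE as stated in Materials and Methods. Frames have polynomial length, and probabilities include the random wiring.

### 2.1 One Isolated Rotation Defeats Learning

A frame of additions computes a linear map, which linear algebra recovers from examples. Call a probe *isolated* if it has $Cn$ additions immediately on each side, where $C$ depends only on $W$.

One isolated probe ends efficient learning. Given polynomially many random examples, no efficient method predicts the outputs on $n$ new random inputs, except with negligible probability (SI Appendix A, Theorem 1(i)). The rest of the frame may contain any efficiently invertible operations in any order.

### 2.2 Linearly Many Isolated Rotations Give Pseudorandom Outputs

With $3Wn$ disjoint isolated probes, the outputs on random inputs are indistinguishable from independent uniform states (Theorem 1(ii)). This property is called weak pseudorandomness. It holds for any polynomial number of examples, although $O(n^2)$ instructions suffice.

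The frame itself may be random. Draw each instruction independently, choosing a rotation with probability $1/n$ and an addition otherwise. A sufficiently large multiple of $n^2$ such instructions is weakly pseudorandom (Corollary 1). For three registers this is a random walk with nine fixed generators.

Applying one independently wired block for each nonzero binary digit of an index turns these programs into pseudorandom sequences (Corollary 2).

### 2.3 A Fixed Loop Prints a Pseudorandom Sequence

Weak pseudorandomness does not by itself allow a program to be iterated, because its inputs then depend on its earlier outputs. For loops we use a second argument, in which the secret is part of the state.

The loop body consists of long runs of additions, separated by at least $3Wn$ SIGN instructions and at least one OUT, and it ends with one SHL. The shift erases half a word of the state. Until it is erased, that half word acts as the hidden multiplier in every sign test. The resulting bits refill the state for the next iteration. From a uniform initial state, the printed sequence is pseudorandom for every polynomial length (Theorem 2).

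### 2.4 Every Efficient Method Has Negligible Coverage

Take the shortest such loop and let it print $N=n^3$ bits. A fast program of $O(n^2)$ bits reproduces all of them. Yet, except with negligible probability, a fast program of $o(N)$ bits returned by an efficient method matches at most $N/2+o(N)$ of them (Corollary 3).

This answers the fixed-frame question of [1] for this frame, under LWE. The bound applies to structural inference as well as to search by score, since exact scores can be computed from the data.

## 3. Discussion

Three lines of work are closest to ours.

The first derives hardness of learning from cryptography, usually for designed targets [11]. Daniely and Vardi [12] treat networks with natural random weights, on a specially constructed input distribution. Liu and Pass [13] characterize one-way functions by the hardness of time-bounded Kolmogorov complexity on an inverse-polynomial fraction of strings. Here both the inputs and the wiring are uniform, and each efficient method fails with overwhelming probability.

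The second studies random reversible circuits [3, 14, 15]. It proves approximate $k$-wise independence unconditionally, for circuits whose size grows with $k$. Our result is conditional, but one program length withstands every polynomial number of examples. We know of no earlier derivation of this from a standard assumption for instructions drawn independently from a fixed finite list of ordinary word operations.

The third builds pseudorandom functions from lattices. We borrow the rounding argument of Banerjee, Peikert, and Rosen [8] and the exchange of dimension for modulus of Brakerski and coauthors [7]. Our other tools are also known. They are mixing through property (T) [9, 10], the insertion of canceling random factors [16], the collision argument of the leftover hash lemma [17], and the usual hybrids for trees and iterated generators [18–20]. What we add is that randomly wired programs already contain the lattice problem, through identity (1) and through the erased half word.

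Several limits remain.

- We do not prove Gowers's conjecture. We use word operations and long runs of additions, and Theorem 1 concerns random inputs only.
- Additions act in place. Additions that overwrite a third register are not covered.
- We weight a sequence by the number of wirings and initial states that produce it, whereas [1] counts distinct outputs. Complete coverage is excluded under either measure.
- The bounds are superpolynomial and do not match Levin's exponent. The constant $C$ is large, and we claim nothing for 64-bit words.

The main open case is that in which a constant fraction of the instructions are rotations, placed at random.

## Materials and Methods

The number $W\ge3$ is fixed and $n$ grows. An *efficient* method is a family of randomized circuits of size polynomial in $n$. It may therefore contain any polynomial amount of knowledge that does not depend on the wiring or the initial state. A quantity is *negligible* if it is $n^{-\omega(1)}$. Two distributions are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly.

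**Assumption (LWE).** Let $\ell=\lceil(\log_2 n)^2\rceil$, $q=2^\ell$ and $\lambda=\lfloor n/(2\ell)\rfloor$. Let $\chi$ be the discrete Gaussian of parameter $\sqrt n$, truncated to $[-n,n]$, and draw $z\sim\chi^\lambda$. Then polynomially many samples

$$(\alpha,\ \langle\alpha,z\rangle+e \bmod q),$$

with independent uniform $\alpha\in(\mathbb Z/q)^\lambda$ and $e\sim\chi$, are indistinguishable from uniform.

This is decision LWE in its usual form with a small secret. It is supported by reductions from the worst-case quantum hardness of approximating shortest lattice vectors within quasipolynomial factors [5, 7, 21, 22]. Some assumption is needed, because our conclusions imply that one-way functions exist.

## SI Appendix A. Pseudorandomness of Random Wirings

### Notation

| Symbol | Meaning |
|---|---|
| $X$ | the state space $(\mathbb Z/2^n)^W$ |
| $G$ | the group $\mathrm{SL}_W(\mathbb Z/2^n)$ |
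| $e_i$ | the $i$th unit vector |
| $E_{ij}$ | the elementary matrix of ADD$(i,j)$ |
| $h$ | $\lfloor n/2\rfloor$ |
| primitive vector | an element of $X$ with an odd coordinate |

At least $7/8$ of all vectors are primitive. Norms of functions are $L^2$ norms under the uniform distribution. Distance between distributions is total variation distance.

### A1. Runs of Additions Mix

We use Kassabov's theorem [9, Theorem A′]. In a unitary representation of $\mathrm{SL}_W(\mathbb Z)$, $W\ge3$, with no nonzero invariant vector, every unit vector is moved a distance at least $\kappa=(42\sqrt W+860)^{-1}$ by some $E_{ij}^{\pm1}$. An element and its inverse move a vector equally far, so we may take the positive sign.

**Lemma 1 (Mixing of additions).** *There is an integer $C=C(W)$ such that a run of at least $R=Cn$ randomly wired additions computes a matrix within distance $2^{-n}$ of uniform on $G$.*

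*Proof.* Let $\pi$ be the left translation action on mean-zero functions on $G$. The elementary matrices generate $G$, so $\pi$ has no nonzero invariant vector. Let $T$ be the average of the $D=W(W-1)$ operators $\pi(E_{ij})$.

Given a unit vector $f$, choose a generator $E$ with $\|\pi(E)f-f\|\ge\kappa$. The matrix

$$g=E_{12}E_{23}=E_{13}E_{23}E_{12}$$

is a product of exactly three generators, and so is $gE$. Thus $T^3f$ is the mean of $D^3$ unit vectors, two of which, $\pi(g)f$ and $\pi(gE)f$, are at least $\kappa$ apart. For independent draws $v,v'$ from these vectors,

$$\|T^3f\|^2=1-\tfrac12\,\mathbb E\|v-v'\|^2\le1-\kappa^2/D^6 .$$

After $R$ or more steps, the distance from uniform is at most $|G|^{1/2}(1-\kappa^2/D^6)^{\lfloor R/3\rfloor/2}$. Since $|G|\le2^{W^2n}$, a sufficiently large $C$ gives the claim. ∎

**Remark 1 (Sampling).** To sample a uniform element of $G$, draw random matrices until the determinant is odd, which has constant probability. Then divide the last column by the determinant. The same procedure works with a prescribed primitive first column, so $G$ acts transitively on primitive vectors.

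To sample a uniform $B$ with $Bu=u'$, take $B=M'M^{-1}$, where $M$ and $M'$ are sampled with first columns $u$ and $u'$. All these procedures are efficient, up to negligible error. Our reductions use only the matrices and never need to write them as runs of additions.

### A2. The Hidden Multiplier

The next lemma is a simple case of the dimension-modulus exchange of [7]. We prove the form we need.

**Lemma 2 (Hidden multiplier).** *Assume LWE, and let $w\in\{h,n\}$. There is a negligible $\delta$ such that, for every polynomial number of pairs $(a,b)\in(\mathbb Z/2^w)^2$, there are two indistinguishable distributions with the following properties.*

- *Real pairs. The $a$'s are independent and uniform. There is a uniform $\sigma$, independent of the $a$'s, such that each $b$ is within $\delta2^w$ of $\sigma a$ modulo $2^w$.*
- *Ideal pairs. All the $a$'s and $b$'s are independent and uniform.*

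*Proof.* Choose one uniform $\sigma_1\in\mathbb Z/2^w$. Given a sample $(\alpha,\beta)$, let the lowest $\lambda$ base-$q$ digits of $a$ be $\alpha_1,\dots,\alpha_\lambda$, in increasing order of significance, and choose its other bits uniformly. This is possible because $\lambda\ell\le w$. Put

$$b=(2^w/q)\,\beta+\rho+\sigma_1a,$$

with a fresh $\rho$ uniform in $\{0,\dots,2^w/q-1\}$. Uniform samples give ideal pairs.

For LWE samples, define the integer $\sigma_0=\sum_i z_i\,2^w/q^i$. We have $a/q^i\equiv\alpha_i/q+\theta_i\pmod1$ with $0\le\theta_i<1/q$. Therefore

$$\frac{\sigma_0a}{2^w}\equiv\frac{\beta-e}{q}+\sum_iz_i\theta_i\pmod 1 .$$

The multiplier $\sigma=\sigma_0+\sigma_1$ is uniform and independent of the $a$'s. Each $b$ is within $\delta2^w$ of $\sigma a$ for $\delta=(\lambda n+n+1)/q$, which is negligible. The transformation is efficient, so it preserves indistinguishability. ∎

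### A3. Coins Randomize the State

A *noise step* tosses a fair coin and, on heads, applies a map $\phi$. The map $\phi$ either adds one to a specified register or flips its lowest bit.

**Lemma 3 (Mixing by noise).** *Consider a process on $X$ made of fixed permutations and $m$ noise steps, each noise step followed immediately by an independent uniform matrix of $G$. For fixed matrices, let $K(x,\cdot)$ be the distribution of its output on input $x$. For every $x$, the expected distance of $K(x,\cdot)$ from uniform is at most $2^{Wn-m/2}$.*

*Proof.* We pull a real mean-zero function backward through the process. A permutation preserves its mean and its norm. A noise step on register $i$, followed by a matrix $A$, replaces the current function $f$ by the mean-zero function

$$f'(y)=\tfrac12f(Ay)+\tfrac12f(A\phi(y)).$$

Here $f$ depends only on later steps, so it is independent of $A$. Let $y$ be uniform, and write $x=Ay$ and $x+u=A\phi(y)$. Then $x$ is uniform and independent of $A$, and

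$$\mathbb E_A\|f'\|^2=\tfrac12\|f\|^2+\tfrac12\,\mathbb E\,[f(x)f(x+u)].\tag{2}$$

We claim that, given $x$, the vector $u$ is a uniform primitive vector. If $\phi$ adds one, then $u=Ae_i$ and the claim is immediate. If $\phi$ flips a bit, then $u=\pm Ae_i$, with the sign determined by the parity of $(A^{-1}x)_i$. Negating column $i$ of $A$ and one other column preserves the uniform distribution on $G$ and preserves that parity, but it negates $u$. So the distribution of $u$ is symmetric, and up to sign it is that of $Ae_i$. The claim follows.

For a nontrivial character $\psi$ of $X$,

$$\sum_{u\ \mathrm{primitive}}\psi(u)=-\sum_{u\in2X}\psi(u)\le0,$$

because a character sums over a subgroup to zero or to the size of the subgroup. Hence

$$\mathbb E[f(x)f(x+u)]=\sum_{\psi\ne1}|\hat f(\psi)|^2\,\mathbb E\,\psi(u)\le0 .$$

By (2), each noise step at least halves the expected squared norm.

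Apply this to $f_v=|X|\mathbf 1_{\{v\}}-1$, whose squared norm is less than $|X|$. Its pullback through the whole process is $x\mapsto|X|K(x,v)-1$. The square of one value of a function is at most $|X|$ times its squared norm, so

$$\mathbb E\big(|X|K(x,v)-1\big)^2\le|X|^2\,2^{-m}.$$

The Cauchy–Schwarz inequality, followed by an average over $v$, proves the lemma. ∎

### A4. Reversible Frames

**Definition 1.** A frame is *reversible* if its operations come from a fixed finite catalog whose instructions are permutations of $X$, each computable and invertible in polynomial time. An *isolated probe* is a segment consisting of $R$ additions, one ROL or SIGN, and $R$ additions, with $R$ as in Lemma 1. Isolated probes are *disjoint* if their segments are.

**Theorem 1 (Random wirings of reversible frames).** *Assume LWE. For each $n$, fix a reversible frame of polynomial length, and let $P$ be the permutation computed by a random wiring. Let $Q$ be a polynomial in $n$, and let $x_1,x_2,\dots$ be independent uniform states.*

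*(i) Suppose the frame has an isolated probe. An efficient method given $(x_t,P(x_t))_{t\le Q}$ and $x_{Q+1},\dots,x_{Q+n}$ outputs all of $P(x_{Q+1}),\dots,P(x_{Q+n})$ with only negligible probability.*

*(ii) Suppose the frame has $3Wn$ disjoint isolated probes. Then $(x_t,P(x_t))_{t\le Q}$ is indistinguishable from $Q$ independent uniform pairs of states.*

*Proof.* Select $m$ disjoint isolated probes, with $m=1$ for (i) and $m=3Wn$ for (ii). Condition on all the wiring except that of their $2m$ runs. By Lemma 1, we may replace these runs by independent uniform matrices at negligible cost.

Each segment now computes $A\circ\mathrm{probe}\circ B$. Let $j$ be the register whose top bit the probe reads. Choose a register $l$ that it does not name, which exists because $W\ge3$. The maps $U_\sigma$ lie in $G$, so multiplying $A$ and $B$ by them preserves their joint distribution. We may thus replace the probe by the corresponding map in (1), with an independent uniform $\sigma$ for each segment.

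Call a segment *ideal* if the bit $\operatorname{msb}(r_j+\sigma r_l)$ is replaced by a fresh fair coin in each example. An ideal SIGN is a noise step. An ideal ROL sets $r_j$ to $2r_j$ plus a coin, which has the same distribution as a rotation followed by a noise step that flips the lowest bit. In these forms, an ideal segment is an efficiently invertible permutation once its coin is fixed.

Let experiment $c$ produce $Q+n$ examples with the first $c$ segments ideal. We show that experiments $c-1$ and $c$ are indistinguishable. Sample all the matrices, and the multipliers of the segments after $c$. Then turn each pair $(a,b)$ of Lemma 2, with $w=n$, into an example as follows.

1. Let the state $y$ entering probe $c$ have $y_l=a$, with its other coordinates uniform.
2. Run the earlier part of the program backward from $y$, with fresh coins in its ideal segments. This gives the input.
3. At probe $c$, use the bit $\operatorname{msb}(y_j+b)$ in (1). Run the rest of the program forward. This gives the output.

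For fixed coins the earlier part is a permutation, and $y$ is uniform. The input and $y$ therefore have the correct joint distribution.

For real pairs, $y_j$ is uniform and independent of $(a,b,\sigma)$. The bit used in step 3 thus differs from $\operatorname{msb}(y_j+\sigma y_l)$ with probability at most $2\delta$ per example. We obtain experiment $c-1$ up to negligible distance. For ideal pairs the bit is an independent fair coin, and we obtain experiment $c$.

As $m$ is polynomial, the true examples are indistinguishable from those of experiment $m$.

For (i), condition on everything in experiment 1 except the coins of the last $n$ examples. Each of their outputs takes two distinct values with equal probability, independently. A predictor succeeds there with probability at most $2^{-n}$. Success can be checked efficiently from the full list of examples, so it is also negligible on the true examples.

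For (ii), fix the matrices and inputs in experiment $m$. The outputs are then independent, with distributions $K(x_t,\cdot)$. By Lemma 3, applied after conditioning on the matrices $B$, the first $Q$ pairs are within distance $Q\,2^{-Wn/2}$ of uniform. ∎

**Corollary 1 (Independent instructions).** *Assume LWE. There is a constant $C'=C'(W)$ with the following property. Draw a program of polynomial length at least $C'n^2$, each instruction independently a randomly wired ROL with probability $1/n$ and a randomly wired ADD otherwise. Then the conclusion of Theorem 1(ii) holds.*

*Proof.* Cut the program into blocks of length $3R$. For $n\ge2$, a block has exactly one rotation, lying in its middle third, with probability

$$(R/n)(1-1/n)^{3R-1}\ge C\,4^{-3C}.$$

Such a block contains an isolated probe. For large $C'$, the Chernoff bound gives $3Wn$ such blocks except with probability $e^{-\Omega(n)}$. Given the frame, the wiring is uniform. A successful test would therefore succeed on some sequence of frames that satisfy Theorem 1(ii). ∎

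**Corollary 2 (Digit recursion).** *Assume LWE, and let $N=2^d$ be polynomially bounded. Let $P_1,\dots,P_d$ be independent random wirings of a frame as in Theorem 1(ii), and let $x$ be a uniform state. For an index $t$ with binary digits $t_1,\dots,t_d$, let $s_t$ be the top bit of the first register of*

$$P_d^{t_d}\circ\cdots\circ P_1^{t_1}(x).$$

*Then $s$ is indistinguishable from $N$ uniform bits.*

*Proof.* We use the tree hybrid of [18, 19]. In experiment $c$, the $2^c$ states reached after $c$ digits are independent and uniform, and later digits are processed as usual. Experiment 0 gives $s$, and experiment $d$ gives uniform bits.

Given $2^{c-1}$ pairs of states, assign one pair to each prefix of length $c-1$. Use its first member for $t_c=0$ and its second for $t_c=1$, and sample the later wirings. Examples of $P_c$ give experiment $c-1$, while uniform pairs give experiment $c$. Theorem 1(ii) completes the proof. ∎

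### A5. Loop Frames

**Definition 2.** A *sparse loop* repeats a body of polynomial length of the form

$$\mathrm{ADD}^{R_1}\ o_1\ \ \mathrm{ADD}^{R_2}\ o_2\ \cdots\ \mathrm{ADD}^{R_k}\ o_k\ \ \mathrm{ADD}^{R_{k+1}}\ \mathrm{SHL},$$

read from left to right. Every $R_c$ is at least $R$, and every $o_c$ is SIGN or OUT. At least $3Wn$ of the $o_c$ are SIGN, and at least one is OUT. The wiring is chosen once and used in every iteration.

**Theorem 2 (Random wirings of a sparse loop).** *Assume LWE. Run a sparse loop with a random wiring from a uniform initial state. For every polynomial $N$, its first $N$ printed bits are indistinguishable from uniform.*

*Proof.* Condition on the wiring of all instructions other than the additions. Let $i$ be the register of SHL, and let $j_c$ be the register whose top bit $o_c$ reads. By Lemma 1, replace the runs by independent uniform matrices $B_1,\dots,B_{k+1}$.

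The image of SHL is the subgroup $H=\{x:2^h\text{ divides }x_i\}$. Since $n-h\ge h$, it contains $2^{n-h}X$.

Experiment $\tau$ prints uniform bits in place of the output of the first $\tau$ iterations. It then runs the loop from a fresh uniform state in $S$, where $S=X$ for $\tau=0$ and $S=H$ otherwise. Experiment 0 is the real loop, and the first $N$ bits of experiment $N$ are uniform. It suffices to turn real pairs of Lemma 2, with $w=h$, into experiment $\tau$, and ideal pairs into experiment $\tau+1$.

*Step 1. Sampling the matrices.* Trace the erased direction backward by setting

$$u_{k+1}=e_i,\qquad u_{c-1}=B_c^{-1}u_c .$$

The vectors $u_0,\dots,u_k$ are independent uniform primitive vectors. Given them, the matrices are independent and uniform subject to $B_cu_{c-1}=u_c$. We sample the vectors first, and then the matrices by Remark 1.

Choose $u_0$ directly. For $1\le c\le k$, take a new pair $(a,b)$ and form a vector whose coordinate $j_c$ equals $a$ modulo $2^h$, with all its other bits uniform. If this vector is primitive, call it $u_c$ and call the pair $(a_c,b_c)$. Otherwise try another pair. Allowing $n$ attempts for each $c$ gives the correct distribution up to negligible error.

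*Step 2. Simulating one iteration.* Print uniform bits for the first $\tau$ iterations. Choose $x$ uniformly in $S$ and execute the body from $x$, with one change. If $y^{(c)}$ is the state on reaching $o_c$, that instruction adds or prints the bit

$$\operatorname{msb}\big(y^{(c)}_{j_c}+2^{n-h}b_c\big).\tag{3}$$

Execute all later iterations unchanged.

*Step 3. Real pairs.* Compare the simulation with an ordinary iteration started from

$$x^*=x+2^{n-h}\sigma u_0 .$$

Because $S$ is a subgroup containing $2^{n-h}X$, the state $x^*$ is uniform in $S$ and independent of the matrices.

As long as the two runs have used the same bits, the ordinary run reaches $o_c$ in state $y^{(c)}+2^{n-h}\sigma u_c$. It then reads the top bit of

$$y^{(c)}_{j_c}+2^{n-h}\sigma a_c .$$

This word is within $\delta2^n$ of the word in (3). The two bits therefore agree unless the word read by the ordinary run is within $\delta2^n$ of $0$ or $2^{n-1}$, modulo $2^n$.

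We bound the probability of this event in the ordinary run. Let $\xi$ be its state just before $B_c$. Given the earlier matrices, $\xi$ is an injective function of $x^*$. Hence

$$\Pr[\xi\in2^hX]\le|2^hX|/|S|\le2^{-(W-1)h}.$$

Otherwise $\xi$ is $2^v$ times a primitive vector, for some $v<h$. The matrix $B_c$ is independent of $\xi$, so $B_c\xi$ is $2^v$ times a uniform primitive vector. Each of its coordinates is a multiple of $2^v$ and takes any one value with probability at most $2^{v-n+1}$. The two exceptional intervals together contain at most $4\delta2^{n-v}+2$ such multiples. The event thus has probability at most

$$2^{-(W-1)h}+8\delta+2^{h-n+2}.$$

This is negligible even after summing over $c$.

Outside these events, the two runs print the same bits and reach SHL in states that differ by $2^{n-h}\sigma e_i$. The shift sends this difference to zero. The simulation is therefore within negligible distance of experiment $\tau$.

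*Step 4. Ideal pairs.* The $b_c$ are now uniform and independent of each other, of $x$ and of the matrices. Adding $2^{h-1}$ to $b_c$ flips the bit (3), so these bits are independent fair coins.

Each OUT prints an independent uniform bit. Each SIGN is a noise step followed by a uniform matrix. By Lemma 3, the state before SHL is within negligible distance of an independent uniform state, jointly with the matrices and the printed bits. The shift maps a uniform state to a uniform element of $H$. The simulation is therefore within negligible distance of experiment $\tau+1$. ∎

### A6. Coverage

Fix a universal machine and a constant $\gamma$. The *match score* of a binary program $p$ on $s\in\{0,1\}^N$ is the number of positions of $s$ that it prints correctly within $n^\gamma$ steps.

**Corollary 3 (Negligible coverage).** *Assume LWE, and let $s$ be a sequence from Theorem 2 or Corollary 2. For every efficient method that reads $s$ and returns a program $p$, the match score of $p$ exceeds*

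$$N/2+\sqrt{N(|p|+n)}$$

*with only negligible probability. Nor does an efficient method predict a specified term from the preceding ones with probability more than negligibly above $1/2$.*

*Proof.* For uniform $s$ and fixed $p$, Hoeffding's inequality bounds the probability of such a score by $e^{-2(|p|+n)}$. The sum over all programs is at most $2e^{-2n}$. The event can be tested efficiently by running the method and then $p$, so its probability is also negligible for the actual sequence. The same argument applies to prediction, which succeeds with probability $1/2$ on uniform bits. ∎
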